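# A Cube-root Barrier for Combining Denoisers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how closely one denoiser can track the better of two given denoisers when all three see the same $n$ noisy symbols. For symbol-by-symbol and fixed-window candidates, the price has order $n^{-1/2}$. We prove that this rate is unattainable for general candidates. For every nontrivial discrete memoryless denoising problem, there are two denoisers against which every procedure, whatever its form or running time, has excess risk at least $cn^{-1/3}/\log n$. For candidates with stability $\gamma\le n^{-1/3}$ on an invertible channel, we determine the minimax excess risk up to a logarithmic factor. It is $\gamma+n^{-1/2}$, and leave-one-out loss estimation attains it. The hard instances come from a spiked matrix model at its detection threshold.

## 1 Introduction

A denoiser reconstructs $n$ unknown symbols from a noisy copy. Usually several denoisers are available, and there are no clean data on which to compare them. A common remedy is to estimate each loss from the noisy data alone, by leaving out one symbol at a time [3, 14]. When the candidates are simple, the cost of adapting to the best one is well understood. It has order $n^{-1/2}$ for symbol-by-symbol rules [9, 17] and for sliding-window rules of fixed width [21, 22].

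Many denoisers, however, use the whole input to reconstruct each symbol. Ordentlich [13] asked whether one can asymptotically match the better of two *arbitrary* denoisers, and proved that one can on the binary symmetric channel. This leaves the price undetermined. Is the classical rate $n^{-1/2}$ still attainable, or does the dependence of the candidates on the data cost more? Bellec [5] raised the corresponding question for Gaussian regression and showed that dependence costs nothing for affine estimators.

The failure of a particular selection rule does not answer this question. A combiner may inspect both candidates on every input, decode whatever structure they exploit, and return a reconstruction that neither would produce. A lower bound must defeat all such procedures.

**Our contributions** We show that dependence costs a polynomial factor in every nontrivial discrete problem. In Sec. 2, we reduce lower bounds to the construction of a *quiet design*: a prior under which each symbol is predictable from the others, although the whole sequence carries little evidence of any structure. In Sec. 3, we build such a design and obtain our main result, Thm. 3. It gives the lower bound $cn^{-1/3}/\log n$ for two denoisers, and $\min\{1,\log M/\sqrt n\}^{2/3}$, up to a logarithm, for $M$ denoisers. In Sec. 4, we prove bounds for stable denoisers that match up to a logarithmic factor. We do not determine the exact exponent for unrestricted denoisers. On the binary symmetric and erasure channels, our results place it between $1/4$ and $1/3$.

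**Related work** The closest work is [13], which we discuss in Sec. 3.3 together with the lower bounds of [21]. In Gaussian regression, aggregation without sample splitting has been studied for affine estimators [5, 15], and Bellec and Zhang [6] analyze tuning by unbiased risk estimation for Lipschitz estimators.

Our proofs draw on several established techniques. Hiding a prior among random copies of itself is the method of wiretap coding and channel resolvability [10, 23], used here at the second-order scale of Strassen [19]. Second-moment bounds and spectral estimators for spiked models appear in [12, 16]. The critical scaling of spiked matrices is known from [1, 2, 7]. Our upper bound for stable denoisers uses the covariance argument of Bayle et al. [4, Thm. 2], whose antecedents include [8]. The stability of subsampled rules is due to Soloff et al. [18].

**Notation** We write $[n]=\{1,\dots,n\}$, and $y_{-i}$ for the vector $y$ without its $i$-th entry. The probability vectors on a finite set $\mathcal S$ form $\mathcal P(\mathcal S)$. The output law of a channel $W$ with input law $u$ is $uW$. The positive constants $c,C$ depend only on the channel and the loss, and may change between appearances.

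## 2 A General Lower Bound for Combining Denoisers

Fix finite alphabets $\mathcal X,\mathcal Y,\mathcal A$, a known channel $W(y\mid x)$, and a loss $\ell:\mathcal X\times\mathcal A\to[0,1]$, extended linearly to $\mathcal P(\mathcal A)$. An unknown $x\in\mathcal X^n$ produces independent outputs $Y_i\sim W(\cdot\mid x_i)$. A *denoiser* $f$ consists of maps $f_i:\mathcal Y^n\to\mathcal P(\mathcal A)$ and has risk
$$r(f,x)=\frac1n\sum_{i=1}^n\mathbb E_x\,\ell(x_i,f_i(Y)).$$
The *minimax regret* of combining $M$ denoisers is
$$R_n(M)=\sup_{f^1,\dots,f^M}\ \min_f\ \max_{x\in\mathcal X^n}\Big[r(f,x)-\min_{j\in[M]}r(f^j,x)\Big].\tag{2.1}$$
The inner minimum is over all denoisers, so $f$ may depend on the candidates in any way.

The Bayes risk for one symbol with prior $u$ is
$$\beta(u)=\min_{\phi:\mathcal Y\to\mathcal A}\ \sum_{x,y}u(x)W(y\mid x)\ell(x,\phi(y)).$$
We call $(W,\ell)$ *trivial* if one rule $\phi$ attains this minimum for every $u$. Applying that rule to each symbol is then optimal at every $x$, and $R_n(M)=0$. Under Hamming loss, the binary symmetric and erasure channels with parameter in $(0,1)$ are nontrivial. **From now on, $(W,\ell)$ is nontrivial.**

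### 2.1 Regret as the value of side information

The regret equals the largest amount by which an $M$-valued hint about the clean sequence can reduce the Bayes risk.

**Proposition 1** (Value of side information). *Let $(X,J)$ be random in $\mathcal X^n\times[M]$, and let $Y$ be generated from $X$ by the channel. Put $u_i=\mathbb P(X_i=\cdot\mid Y_{-i})$ and $u_i'=\mathbb P(X_i=\cdot\mid Y_{-i},J)$. Then*
$$R_n(M)=\sup_{\text{laws of }(X,J)}\ \frac1n\sum_{i=1}^n\mathbb E[\beta(u_i)-\beta(u_i')].$$
*Moreover, $R_n(MM')\le R_n(M)+R_n(M')$.*

The proof is in App. A. We will apply Prop. 1 near a point where the Bayes decision is tied.

The function $\beta$ is concave and piecewise linear. It is not affine, since otherwise a rule optimal at one interior point would be optimal everywhere. Its restriction to some segment therefore has a breakpoint. Thus there are $p,h$ with $p\pm h\in\mathcal P(\mathcal X)$, and constants $\kappa>0$ and $\kappa_0$, such that
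$$\beta(p+th)=\beta(p)+\kappa_0t-\kappa|t|\qquad\text{for }|t|\le1.\tag{2.2}$$
On the erasure channel, $p$ is uniform. On the binary symmetric channel with crossover probability $\epsilon<1/2$, one can take $p=\mathrm{Ber}(\epsilon)$.

Let $q=pW$, and define $\psi=hW/q$ on the support of $q$. The input law $p+th$ has output law $q\,(1+t\psi)$. We have $|\psi|\le1$ and $\mathbb E_q\psi=0$, and we set $\sigma^2=\mathbb E_q\psi^2$.

All of our priors draw a pair $(t,J)$ with $t\in[-1,1]^n$, and then draw $X_i\sim p+t_ih$ independently. By (2.2), the value in Prop. 1 becomes
$$\frac\kappa n\sum_{i=1}^n\Big(\mathbb E\big|\mathbb E[t_i\mid Y_{-i},J]\big|-\mathbb E\big|\mathbb E[t_i\mid Y_{-i}]\big|\Big).\tag{2.3}$$

If $\sigma=0$, let every $t_i$ equal one random sign, revealed by $J$. Then (2.3) equals $\kappa$, the candidates act symbol by symbol, and our lower bounds on the regret are immediate. We therefore assume $\sigma>0$.

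### 2.2 From quiet designs to regret

**Definition 1** (Design). A *design of length $m$* is a random probability measure $\nu$ on $[-1,1]^m$ whose law is invariant under changing the sign of any one coordinate. Define
$$L(y)=\int\prod_{j=1}^m(1+t_j\psi(y_j))\,d\nu(t),\qquad Z_i(y)=\int t_i\prod_{j\ne i}(1+t_j\psi(y_j))\,d\nu(t).$$
Let $\mathbb E_0$ denote expectation when $Y\sim q^{\otimes m}$ is independent of $\nu$. The design is *$(g,\chi)$-quiet* if $\min_i\mathbb E_0|Z_i|\ge g>0$ and $\mathbb E_0L^2\le\chi$.

When $t\sim\nu$, the likelihood ratio of the output against $q^{\otimes m}$ is $L$, and
$$\mathbb E_0|Z_i|=\mathbb E\big|\mathbb E[t_i\mid\nu,Y_{-i}]\big|.$$
So $g$ measures how useful it is to know $\nu$, while $\chi$ limits how well the data can identify it.

**Theorem 1** (Regret from a quiet design). *If a $(g,\chi)$-quiet design of length $m\le n$ exists, then*
$$R_n(M)\ge\frac{\kappa g}4\qquad\text{whenever}\qquad\log M\ge C\sqrt{\frac nm}\,\log\frac{2\chi}g.$$

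Thm. 1 is proved in App. B. Since $\chi$ enters through a logarithm, it may grow polynomially with $m$ at little cost.

## 3 A Quiet Design at the Spectral Threshold

A point mass at a uniformly random vector in $\{\pm\theta\}^m$ has $g=\theta$ and $\chi=(1+\sigma^2\theta^2)^m$. Keeping $\chi$ polynomial then forces $g=O(\sqrt{\log m/m})$. To do better, we make the predictable direction of each symbol depend on the other observations.

### 3.1 The spiked design

Fix integers $n$ and $4\le N\le\sigma^2n$. Let $A_1,A_2,\dots$ be independent standard Gaussian elements of the space of symmetric $N\times N$ matrices with the Frobenius inner product. Let $v$ be an independent uniform unit vector in $\mathbb R^N$, and set
$$t_j=\theta\,\mathrm{sign}(v^\top A_jv),\qquad\theta^2=\frac{\pi(N-3)}{4\sigma^2n}\le1.\tag{3.1}$$
The *spiked design* of length $m\le n$ is the conditional law of $(t_1,\dots,t_m)$ given the matrices.

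The matrix $\sum_j\psi(Y_j)A_j$ consists of Gaussian noise and a spike in the direction $v$. Our choice of $\theta$ places that spike at the detection threshold. There, the top eigenvector already has squared overlap of order at least $N^{-1/3}$ with $v$, compared with $N^{-1}$ for a random guess.

**Lemma 1** (Overlap at the threshold). *Let $G$ be distributed as $\sqrt{2/N}A_1$ and independent of $v$. Let $u$ be a top unit eigenvector of $G+(1-N^{-1/3})vv^\top$. There is an absolute constant $c_0>0$ such that $\mathbb E\langle u,v\rangle^2\ge c_0N^{-1/3}$ for all large $N$.*

This scaling is known, and [2] gives the limit law in the complex case. App. C contains an elementary proof of the bound we need.

**Theorem 2** (The spiked design is quiet). *There is $N_0=N_0(\sigma)$ such that, for $N_0\le N\le\sigma^2n$, the spiked design of length $m\le n$ has the following properties.*

*(a) $\mathbb E_0L^2\le\sqrt N$.*

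*(b) If $m-1\ge(1-\frac12N^{-1/3})\,n$, then $\mathbb E_0|Z_i|\ge cN^{1/6}n^{-1/2}$ for every $i$.*

The proof is in App. D. Taking $m=n$ and $N$ proportional to $n$ gives $g$ of order $n^{-1/3}$ with $\chi\le\sqrt n$.

### 3.2 The cube-root barrier

Combining Thms. 1 and 2 gives our main result, proved in App. E.

**Theorem 3** (Cube-root barrier). *For every nontrivial $(W,\ell)$, every $n\ge1$ and every $M\ge2$,*
$$R_n(M)\ge\frac{c\,\delta^{2/3}}{\log(2/\delta)},\qquad\text{where }\ \delta=\min\Big\{1,\frac{\log_2M}{\sqrt n}\Big\}.$$
*In particular, $R_n(2)\ge c\,n^{-1/3}/\log n$ for all $n\ge2$.*

Hence no channel and loss on finite alphabets have two-candidate regret of order $n^{-1/2}$. The regret is either zero or polynomially larger. The following upper bound, proved in App. F, shows how much room remains.

**Proposition 2** (Fourth-root upper bound). *Suppose that the rows of $W$ are linearly independent and that some output has positive probability under every input. Then $R_n(M)\le C\delta^{1/2}$.*

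These hypotheses hold for the binary symmetric channel with crossover probability in $(0,1/2)$ and for the binary erasure channel with erasure probability in $(0,1)$.

### 3.3 Comparison with prior work

Ordentlich [13] shows that selection by estimated loss has vanishing regret under restrictions on the two candidates. He also shows that it can fail without those restrictions, and that randomization repairs it on the binary symmetric channel. His counterexample concerns one method, whereas Thm. 3 applies to all methods.

Viswanathan and Ordentlich [21] prove lower bounds against the class of sliding-window rules. These have order $n^{-1/2}$ for each fixed window. We know of no published lower bound of larger order for a fixed number of candidates. Thm. 3 improves on that order by a factor $n^{1/6}/\log n$ with only two.

For affine estimators in Gaussian regression, aggregation on the same data has the same rate as aggregation of fixed vectors [5]. Thm. 3 shows that the analogous statement for arbitrary discrete denoisers is false. The next section quantifies how the price grows with the dependence.

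## 4 Minimax Regret for Stable Denoisers

For each $i$, regard the *local rule* $F_i(y)=f_i(\cdot,y_{-i})$ as an array in $\mathbb R^{\mathcal Y\times\mathcal A}$ with the Euclidean norm. The following definition is the analogue for denoisers of mean-square stability [11].

**Definition 2** (Stability). Let $Y^{(j)}$ be $Y$ with its $j$-th entry redrawn independently from $W(\cdot\mid x_j)$. The stability $\gamma(f)$ is given by
$$\gamma(f)^2=\max_{x\in\mathcal X^n}\frac1{n^2}\sum_{i\ne j}\mathbb E_x\|F_i(Y)-F_i(Y^{(j)})\|^2.$$
Let $R_n^\gamma$ be (2.1) with $M=2$ and with both candidates required to have stability at most $\gamma$. The combiner remains unrestricted.

Symbol-by-symbol rules have stability $0$. A denoiser that reads a fixed set of $k$ other symbols at each position has stability $O(\sqrt{k/n})$.

Suppose that $W$ is *invertible*, meaning that its rows are linearly independent. Choose a matrix $H$ with $\sum_yW(y\mid x)H(y,x')=\mathbb 1\{x=x'\}$. The leave-one-out loss estimate of [14] is
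$$\hat r(f)=\frac1n\sum_{i=1}^n\hat\ell_i(f),\qquad\hat\ell_i(f)=\sum_{x',y}H(Y_i,x')\,W(y\mid x')\,\ell(x',f_i(y,Y_{-i})).$$

**Theorem 4** (Minimax regret under stability). *Let $W$ be invertible, $n\ge2$ and $0\le\gamma\le n^{-1/3}$. Then*
$$\frac{c\,(\gamma+n^{-1/2})}{(\log n)^{3/2}}\le R_n^\gamma\le C(\gamma+n^{-1/2}).$$
*The upper bound is attained by selecting the candidate with the smaller $\hat r$. The lower bound does not require invertibility.*

The proof is in App. G. The upper bound follows from a standard stability argument, and the new part is the lower bound. It shows that, throughout this range, the stability term is intrinsic to the problem. No alternative risk estimate, and no way of mixing or replacing the candidates, can reduce it by more than a logarithmic factor.

## 5 Conclusion and Future Work

The root-$n$ price of classical universal denoising does not extend to arbitrary candidates in any nontrivial discrete problem. For stability up to $n^{-1/3}$, we identified the price up to logarithms and showed that leave-one-out selection achieves it.

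Two gaps remain. First, we do not know whether the regret continues to grow for $\gamma$ between $n^{-1/3}$ and $n^{-1/4}$. By Thm. 1, a design with polynomial $\chi$ and polynomially larger $g$ would raise the lower bound for unrestricted candidates. Second, we do not know whether the logarithmic factors in Thms. 3 and 4 can be removed.

## A Proof of Prop. 1: Value of side information

Fix the candidates. The payoff $r(f,x)-r(f^j,x)$ is affine in $f$, which ranges over a polytope, and $(x,j)$ ranges over a finite set. By the minimax theorem,
$$\min_f\max_{x,j}\big[r(f,x)-r(f^j,x)\big]=\max_{\text{laws of }(X,J)}\Big[\min_f\mathbb E\,r(f,X)-\mathbb E\,r(f^J,X)\Big].$$
Take the supremum over the candidates and exchange it with the maximum.

Given $X_i$, the output $Y_i$ has law $W(\cdot\mid X_i)$ and is independent of $(Y_{-i},J)$. The smallest expected loss at position $i$ is therefore $\mathbb E\beta(u_i)$ without $J$, and $\mathbb E\beta(u_i')$ with it. This proves the formula.

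For the last claim, split $MM'$ candidates into $M'$ groups of size $M$. Combine each group, and then combine the $M'$ resulting denoisers. ∎

## B Proof of Thm. 1: Regret from a quiet design

For any design and any fixed $y$, sign invariance shows that $Z_i(y)$ is a symmetric random variable and that
$$\mathbb E|Z_i(y)|\le\mathbb E\int\prod_{j\ne i}(1+t_j\psi(y_j))\,d\nu(t)=1.\tag{B.1}$$
Also $|Z_i|\le\mathbb E_0[L\mid\nu,Y_{-i}]$, so
$$\mathbb E_0Z_i^2\le\mathbb E_0L^2.\tag{B.2}$$
Note that $g\le1\le\chi$.

**Independent blocks** Let $B=\lfloor n/m\rfloor$. Form a design $\bar\nu$ of length $n$ from the product of $B$ independent copies of the given design, with $t_i=0$ at the remaining positions. Call the first $Bm\ge n/2$ positions *active*.

Fix an active $i$. The variable $\bar Z_i$ associated with $\bar\nu$ is the product of a factor $Z_i$ from the block containing $i$ and $B-1$ factors $L$ from the other blocks. Put $g_i=\mathbb E_0|\bar Z_i|\ge g$, and define the probability measure $d\mathbb Q=|\bar Z_i|\,d\mathbb P_0/g_i$.

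Under $\mathbb Q$, the factors of $|\bar Z_i|$ are independent. Set $\Lambda=\log(2\chi/g)$. By (B.2), each factor $F$ satisfies $\mathbb E_{\mathbb Q}[F+1/F]\le e^\Lambda$. Markov's inequality gives $\mathbb Q(|\log F|>\Lambda+z)\le e^{-z}$, and hence $\mathbb E_{\mathbb Q}\log^2F\le(\Lambda+2)^2$.

Define the following quantities, none of which depends on $i$:
$$\mu=(B-1)\,\mathbb E_0[L\log L],\qquad D=\sqrt B(\Lambda+2),\qquad\tau_\pm=e^{\mu\pm4D}.$$
Then $\mathbb E_{\mathbb Q}(\log|\bar Z_i|-\mu)^2\le D^2$, and so
$$\mathbb E_0\big[|\bar Z_i|\,\mathbb 1\{|\bar Z_i|\notin(\tau_-,\tau_+)\}\big]\le g_i/16.\tag{B.3}$$

**Mixtures of copies** Draw independent copies $\bar\nu^1,\dots,\bar\nu^K$, and use their uniform mixture as the prior for $t$. Averaged over the copies, $\mathbb E|\mathbb E[t_i\mid Y_{-i}]|$ equals
$$g_i(K)=\mathbb E_0\Big|\frac1K\sum_{l=1}^K\bar Z_i^l\Big|.$$
Under $\mathbb P_0$ and given $Y$, the summands are independent and symmetric.

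**Large mixtures have little gain** Split each summand according to whether its absolute value is below $\tau_+$. The small parts are conditionally centered and have second moment at most $\tau_+g_i$. By (B.3),
$$g_i(K)\le\frac{g_i}{16}+\sqrt{\frac{\tau_+g_i}K}\le\frac{g_i}8\qquad\text{if }K\ge256\,\tau_+/g.\tag{B.4}$$

**Small mixtures retain the gain** Condition on $Y$ and on the absolute values of the summands. Averaging over all signs except that of the largest summand gives $\mathbb E_0|\sum_l\bar Z_i^l|\ge\mathbb E_0\max_l|\bar Z_i^l|$.

By (B.1), each summand exceeds $\tau_-$ in absolute value with probability at most $1/\tau_-$ given $Y$. Restricting to the event that exactly one does so, and using (B.3), we get
$$g_i(K)\ge\frac{15}{16}g_i\Big(1-\frac K{\tau_-}\Big)\ge\frac34g_i\qquad\text{if }K\le\tau_-/8.$$
Since $g_i(1)=g_i$, the choice $K=\max\{1,\lfloor\tau_-/8\rfloor\}$ always satisfies $g_i(K)\ge3g_i/4$. It also satisfies $K\ge\tau_-/16$.

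**Conclusion** Suppose that $M\ge4096\,e^{8D}/g$. This follows from the hypothesis for a suitable $C$, and it makes (B.4) applicable to $MK$.

Draw $MK$ copies and divide them into $M$ groups of size $K$. Draw $t$ from a uniformly chosen copy, and let $J$ be the group of that copy. Apply Prop. 1 and (2.3) to each realization of the copies, and average:
$$R_n(M)\ge\frac\kappa n\sum_{i\text{ active}}\big(g_i(K)-g_i(MK)\big)\ge\frac\kappa2\cdot\frac58g\ge\frac{\kappa g}4.\qquad∎$$

## C Proof of Lemma 1: Overlap at the threshold

Write $\lambda=1-N^{-1/3}$ and $S=G+\lambda vv^\top$. The entries of $G$ have variance $1/N$ off the diagonal and $2/N$ on it.

**The top eigenvector is optimal** Given $S$, the vector $v$ has density proportional to $\exp(N\lambda\,v^\top Sv/2)$ on the sphere. Work in an eigenbasis of $S$, ordered by decreasing eigenvalue. Sign symmetry makes $\mathbb E[vv^\top\mid S]$ diagonal.

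If $v_1^2\ge v_k^2$, exchanging these two coordinates cannot increase the density. Hence $\mathbb E[v_1^2-v_k^2\mid S]\ge0$, and the top eigenvector maximizes the expected squared overlap. It is therefore enough to find any unit vector, computed from $S$, that satisfies the claimed bound.

**An exact recursion** We use Gaussian tridiagonalization [20]. Let $e_1$ be a fixed unit vector, set $P_0=I$, and define
$$P_k=I-\sum_{j\le k}e_je_j^\top,\qquad e_{k+1}=\frac{P_kSe_k}{\|P_kSe_k\|},\qquad a_k=\langle e_k,v\rangle,\qquad\pi_k=\|P_kv\|.$$
Thus $\pi_k^2=1-\sum_{j\le k}a_j^2$. We use only $k\le d=\lfloor\varepsilon N^{1/3}\rfloor$, where $\varepsilon$ is a small absolute constant. Take $N$ large enough that $d\ge2$.

Let $\mathcal F_k$ be generated by $v,Ge_1,\dots,Ge_{k-1}$. Given $\mathcal F_k$, the compression of $G$ to the range of $P_{k-1}$ is again a Gaussian symmetric matrix with the same entry variances. This follows by induction. Indeed, $e_k$ is $\mathcal F_k$-measurable, and revealing $Ge_k$ exposes only one row and column of that compression. In particular, $P_kGe_k\sim\mathcal N(0,P_k/N)$ given $\mathcal F_k$.

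Let $\xi_k$ be the component of $P_kGe_k$ along the almost surely nonzero vector $P_kv$, and let $1/\omega_k$ be the norm of the remainder. Then $\xi_k\sim\mathcal N(0,1/N)$ and $N\omega_k^{-2}\sim\chi^2_{N-k-1}$. All these variables are mutually independent and independent of $v$.

Let $\varphi$ be the angle between $P_kSe_k=P_kGe_k+\lambda a_kP_kv$ and $P_kv$. Then $a_{k+1}=\pi_k\cos\varphi$, $\pi_{k+1}=\pi_k\sin\varphi$, and $\cot\varphi=\omega_k(\lambda\pi_ka_k+\xi_k)$. Therefore
$$a_{k+1}=\omega_k\pi_{k+1}(\lambda\pi_ka_k+\xi_k).\tag{C.1}$$

**A random walk** Put $\Omega_k=\prod_{j<k}\omega_j$. Since
$$\sum_{k<d}\mathbb E|\omega_k^{-2}-1|\le d^2/N+d\sqrt{2/N}\to0,$$
the event $\{\frac12\le\Omega_k\le2\text{ for all }k\le d\}$ has probability at least $1/2$ for large $N$. Condition on values of the $\omega_k$ in this event, and define
$$T_k=a_1+\sum_{j<k}\xi_j/\Omega_j,\qquad b=4\sqrt{d/N}.$$
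As $\mathbb Ea_1^2=1/N$, we have $\mathbb ET_d^2\le4d/N$. Kolmogorov's inequality gives $\max_{k\le d}|T_k|\le b$ with probability at least $3/4$.

Given $a_1$ as well, $\sum_{k\le d}\Omega_kT_k$ is Gaussian with variance at least
$$\frac1{16N}\sum_{j<d}(d-j)^2\ge\frac{d^3}{128N}.$$
A Gaussian variable exceeds half its standard deviation in absolute value with probability at least $1/2$. So, with probability at least $1/4$,
$$\max_{k\le d}|T_k|\le b\qquad\text{and}\qquad\Big|\sum_{k\le d}\Omega_kT_k\Big|\ge\frac{d^{3/2}}{24\sqrt N}.\tag{C.2}$$

**Comparison with the recursion** Let $\tilde a_k=a_k/\Omega_k$. By (C.1),
$$\tilde a_{k+1}=\pi_{k+1}(\lambda\pi_k\tilde a_k+T_{k+1}-T_k).$$
We claim that $|\tilde a_k-T_k|\le(k-1)b/(400d)$ for all $k\le d$ on the event (C.2). This holds for $k=1$. Suppose that it holds up to some $k<d$.

Then $|\tilde a_j|\le2b$ for $j\le k$, and $|T_{k+1}-T_k|\le2b$, so $|\tilde a_{k+1}|\le4b$. Thus $|a_j|\le8b$ for $j\le k+1$, which gives
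$$1-\pi_k\le1-\pi_{k+1}\le1-\pi_{k+1}^2\le1024\,d^2/N.$$
The error therefore increases by at most
$$2b(1-\lambda\pi_k\pi_{k+1})+2b(1-\pi_{k+1})\le2b\Big(1-\lambda+\frac{3072\,d^2}N\Big)\le\frac{2b}d(\varepsilon+3072\,\varepsilon^3).$$
For small enough $\varepsilon$, this is at most $b/(400d)$, proving the claim.

It follows that $|\sum_ka_k-\sum_k\Omega_kT_k|\le db/200=d^{3/2}/(50\sqrt N)$. By (C.2), the unit vector $d^{-1/2}\sum_{k\le d}e_k$ has squared overlap at least $d^2/(48^2N)$ with $v$. This happens with unconditional probability at least $1/8$, and $d^2/N$ has order $N^{-1/3}$. ∎

## D Proof of Thm. 2: The spiked design is quiet

For unit vectors $v,v'$, the variables $v^\top A_jv$ and $v'^\top A_jv'$ are standard Gaussians with correlation $\langle v,v'\rangle^2$. Hence
$$\mathbb E\big[\mathrm{sign}(v^\top A_jv)\,\mathrm{sign}(v'^\top A_jv')\big]=\tfrac2\pi\arcsin\big(\langle v,v'\rangle^2\big).\tag{D.1}$$

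**Part (a)** Let $\rho$ be the inner product of two independent uniform unit vectors. By (D.1), (3.1), and the inequality $\arcsin z\le-\log(1-z)$ on $[0,1)$,
$$\mathbb E_0L^2=\mathbb E\Big(1+\tfrac2\pi\sigma^2\theta^2\arcsin(\rho^2)\Big)^m\le\mathbb E\exp\Big(\tfrac{N-3}2\arcsin(\rho^2)\Big)\le\mathbb E(1-\rho^2)^{-(N-3)/2}.$$
The density of $\rho$ on $[-1,1]$ is $c_N(1-\rho^2)^{(N-3)/2}$, where $c_N\le\sqrt{N/(2\pi)}$. The last expectation is therefore $2c_N\le\sqrt N$.

**Part (b): a spiked matrix** We now work under the law in which $Y$ is generated from (3.1). By exchangeability we may take $i=m$. Put $k=m-1$, so that $k\ge n/2\ge N/2$.

Let $w$ be the vector $(\psi(Y_j))_{j\le k}$ normalized to unit length, or a fixed unit vector if it vanishes. Let $u$ be a top unit eigenvector of
$$S=\sqrt{2/N}\sum_{j\le k}w_jA_j.$$

Write $A_j=z_jvv^\top+A_j^\perp$, where $z_j=v^\top A_jv$. Given $v$, the matrices $A_j^\perp$ are independent of all the pairs $(z_j,Y_j)$, and the law of these pairs does not depend on $v$. With a further independent $\zeta\sim\mathcal N(0,1)$, set
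$$\mu=\sum_{j\le k}w_jz_j,\qquad G=\sqrt{2/N}\Big(\sum_{j\le k}w_jA_j^\perp+\zeta vv^\top\Big).$$
Then $(G,v)$ is distributed as in Lemma 1, $\mu$ is independent of $(G,v,\zeta)$, and
$$S=G+\sqrt{2/N}\,(\mu-\zeta)\,vv^\top.$$

**The strength of the spike** The pairs $(z_j,Y_j)$ are i.i.d., with
$$\mathbb E[\psi(Y_j)z_j]=\theta\sigma^2\sqrt{2/\pi},\qquad\mathbb E\,\psi(Y_j)^2=\sigma^2.$$
Both $\psi(Y_j)z_j$ and $\psi(Y_j)^2$ have variance at most $1$. For large $N$, two applications of Chebyshev's inequality show that, with probability at least $1/2$,
$$\sqrt{\frac2N}\,\mu\ge\sqrt{\frac2N}\cdot\frac{k\theta\sigma^2\sqrt{2/\pi}-2\sqrt k}{(k\sigma^2+2\sqrt k)^{1/2}}\ge\sqrt{\frac kn}-\frac C{\sqrt N}\ge1-\frac34N^{-1/3}.$$
Also $\sqrt{2/N}\,\zeta<\frac14N^{-1/3}$, except with probability at most $e^{-N^{1/3}/64}$. When both events hold, the spike in $S$ is stronger than $1-N^{-1/3}$.

The overlap is monotone in the strength of the spike. Indeed, let $u_\lambda$ and $u_{\lambda'}$ be top unit eigenvectors of $G+\lambda vv^\top$ and $G+\lambda'vv^\top$. Adding their two optimality inequalities gives
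$$(\lambda'-\lambda)\big(\langle u_{\lambda'},v\rangle^2-\langle u_\lambda,v\rangle^2\big)\ge0.$$
Lemma 1 and the independence of $\mu$ now imply, for large $N$, that
$$\mathbb E\langle u,v\rangle^2\ge\tfrac12\big(c_0N^{-1/3}-e^{-N^{1/3}/64}\big)\ge cN^{-1/3}.$$

**Predicting the remaining symbol** The matrix $A_m$ is independent of $(u,v)$, and $\mathrm{sign}(u^\top A_mu)$ is a function of the matrices and $Y_{-m}$. By (D.1),
$$\mathbb E_0|Z_m|=\mathbb E\big|\mathbb E[t_m\mid A_1,\dots,A_m,Y_{-m}]\big|\ge\mathbb E\big[t_m\,\mathrm{sign}(u^\top A_mu)\big]\ge\tfrac2\pi\theta\,\mathbb E\langle u,v\rangle^2.$$
Since $\theta\ge c\sqrt{N/n}$, part (b) follows. ∎

## E Proof of Thm. 3: Cube-root barrier

For every $m\ge1$, there is a $(cm^{-1/3},C\sqrt m)$-quiet design of length $m$. For large $m$, apply Thm. 2 with $n$ replaced by $m$ and $N=\lfloor\sigma^2m\rfloor$. For the finitely many remaining $m$, use a point mass at a uniformly random sign vector, which is $(1,2^m)$-quiet.

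Take $m=\lceil\delta^{-2}\rceil$. Then $m\le n$, $m\le2\delta^{-2}$, and $\sqrt{n/m}\le\log_2M$. Thm. 1 gives
$$R_n(M^s)\ge c\,\delta^{2/3}\qquad\text{for }s=\lceil C\log(2/\delta)\rceil.$$
By Prop. 1, $R_n(M^s)\le sR_n(M)$, which completes the proof. ∎

## F Proof of Prop. 2: Fourth-root upper bound

Choose $y_*$ with $w_*=\min_xW(y_*\mid x)>0$. Fix a law of $(X,J)$, and put $\Phi(y,j)=-\log\mathbb P(J=j\mid Y=y)$. Since $\mathbb Ee^{\Phi(Y,J)}\le M$, Markov's inequality gives $\mathbb E\,\Phi(Y,J)^2\le(\log M+2)^2$.

Let $Y^{i\to*}$ be $Y$ with its $i$-th entry replaced by $y_*$. It is a function of $Y_{-i}$ and lies in the support of $Y$. Conditional entropy is at most cross-entropy, so
$$H(J\mid Y_{-i})\le\mathbb E\,\Phi(Y^{i\to*},J)=\mathbb E\Big[\frac{\mathbb 1\{Y_i=y_*\}}{W(y_*\mid X_i)}\,\Phi(Y,J)\Big].$$

Given $X$, the ratios in this display are independent, with mean $1$ and variance at most $1/w_*$. Subtract $H(J\mid Y)=\mathbb E\,\Phi(Y,J)$, average over $i$, and apply the Cauchy–Schwarz inequality:
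$$\frac1n\sum_{i=1}^nI(J;Y_i\mid Y_{-i})\le\frac{\log M+2}{\sqrt{nw_*}}.$$

Linear independence of the rows and Pinsker's inequality give
$$|\beta(u_i)-\beta(u_i')|\le\|u_i-u_i'\|_1\le C\|u_iW-u_i'W\|_1\le C\sqrt{\mathrm{KL}(u_i'W\,\|\,u_iW)}.$$
The expectation of this divergence is $I(J;Y_i\mid Y_{-i})$. Jensen's inequality, Prop. 1, and the trivial bound $R_n(M)\le1$ finish the proof. ∎

## G Proof of Thm. 4: Minimax regret under stability

**Upper bound** Fix $x$ and a denoiser $f$ with $\gamma(f)\le\gamma$. Let $\mathbb E_j$ denote averaging over $Y_j$ alone, and put $\eta_i=\hat\ell_i(f)-\ell(x_i,f_i(Y))$. Then $|\eta_i|\le C$ and $\mathbb E_i\eta_i=0$. As in [4], this centering implies, for $i\ne j$, that
$$\mathbb E[\eta_i\eta_j]=\mathbb E\big[(\eta_i-\mathbb E_j\eta_i)(\eta_j-\mathbb E_i\eta_j)\big].$$

For fixed $Y_i$, the variable $\eta_i$ is linear in $F_i(Y)$ with bounded coefficients. Hence
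$$\mathbb E(\eta_i-\mathbb E_j\eta_i)^2\le C\,\mathbb E\|F_i(Y)-F_i(Y^{(j)})\|^2.$$
Using $ab\le(a^2+b^2)/2$ and summing gives $\mathbb E(\frac1n\sum_i\eta_i)^2\le C(n^{-1}+\gamma^2)$.

The realized loss of the selected candidate exceeds the smaller realized loss by at most the sum of the two absolute estimation errors. Taking expectations proves the upper bound.

**The root-$n$ lower bound** Let every $t_i$ equal $\theta$ or every $t_i$ equal $-\theta$, according to a uniform $J\in[2]$, where $\theta=1/(3\sqrt n)$. Let $L_\pm$ be the two likelihood ratios of $Y_{-i}$. Then
$$\mathbb E\big|\mathbb E[t_i\mid Y_{-i}]\big|=\tfrac\theta2\,\mathbb E_0|L_+-L_-|\le\theta\sqrt{(1+\theta^2)^n-1}\le\theta/2.$$
The Bayes denoisers given $J$ act symbol by symbol and so have stability $0$. By (2.3), $R_n^\gamma\ge\kappa/(6\sqrt n)$.

This proves the theorem when $n$ is bounded or $\gamma\le C\sqrt{\log n/n}$. From now on, $n$ is large.

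**Trading one bit against many observations** Fix $N_0\le N\le\sigma^2n$. Let $g(k,K)$ denote the quantity $\mathbb E_0|\frac1K\sum_lZ_i^l|$ for $K$ independent copies of the spiked design of length $k+1\le n$. It does not depend on $i$. By Thm. 2 and (B.2),
$$g(k,K)\le\big(\sqrt N/K\big)^{1/2},\qquad g(k,1)\ge g_0:=cN^{1/6}n^{-1/2}\ \text{ if }k\ge(1-\tfrac12N^{-1/3})n.$$

Choose $s=\lceil C\log n\rceil$ so that $g(n-1,2^s)\le g_0/2$. Put
$$\Delta=\Big\lfloor\frac{nN^{-1/3}}{4s}\Big\rfloor\ge\frac{nN^{-1/3}}{8s}.$$
Then $g(n-1-s\Delta,1)\ge g_0$. Pass from $(n-1-s\Delta,1)$ to $(n-1,2^s)$ in $s$ steps, each of which adds $\Delta$ to $k$ and doubles $K$. The value of $g$ falls by at least $g_0/2$ in total. So some step ends at a pair $(k,K)$ with $k\ge n/2$ and
$$g(k-\Delta,K/2)-g(k,K)\ge\frac{g_0}{2s}.\tag{G.1}$$

**The two candidates** On the first $k+1$ positions, which we call active, draw $t$ from the uniform mixture of $K$ independent spiked designs. Set $t_i=0$ elsewhere. Split the designs into two halves, and let $J\in[2]$ indicate which half was used.

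At an active position $i$, the candidate $f^j$ discards a uniformly random set $E$ of $\Delta$ of the other $k$ active positions. It then applies the Bayes rule given $J=j$, the symbol $Y_i$, and the remaining active observations. On observations of probability zero, it takes a fixed action. At an inactive position, it applies the Bayes rule for the prior $p$.

Average over the designs and use (2.2). The denoiser $f^J$ has expected risk
$$\beta(p)-\kappa\,\frac{k+1}n\,g(k-\Delta,K/2).$$
The best denoiser that knows the designs but not $J$ has expected risk
$$\beta(p)-\kappa\,\frac{k+1}n\,g(k,K).$$
By (G.1), there is a realization of the designs for which every combiner has regret at least $\kappa g_0/(4s)$ at some clean sequence.

**Stability of the candidates** We follow the subsampling argument of [18]. Fix a candidate, an active $i$, and an input $y$. The local rule is $F_i(y)=\mathbb E[\phi_E]$, where the expectation is over $E$ and $\|\phi_E\|^2=|\mathcal Y|$. For another active position $l$, put $F_{i,l}(y)=\mathbb E[\phi_E\mid l\in E]$, which does not depend on $y_l$.

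With $\alpha=\Delta/k$, we have
$$F_{i,l}(y)-F_i(y)=\alpha^{-1}\,\mathrm{Cov}(\phi_E,\mathbb 1\{l\in E\}).$$
The covariance matrix of these $k$ indicators has operator norm $\alpha(1-\alpha)k/(k-1)\le\alpha$. Applying the Cauchy–Schwarz inequality to each entry of $\phi_E$ therefore gives
$$\sum_l\|F_{i,l}(y)-F_i(y)\|^2\le|\mathcal Y|/\alpha.$$

Now $F_{i,l}(Y)=F_{i,l}(Y^{(l)})$, and $Y^{(l)}$ has the same law as $Y$. Inactive positions contribute nothing. Thus, for every $x$,
$$\sum_{l\ne i}\mathbb E_x\|F_i(Y)-F_i(Y^{(l)})\|^2\le4|\mathcal Y|k/\Delta.$$
Summing over $i$ yields
$$\gamma(f^j)^2\le\frac{4|\mathcal Y|}\Delta\le\frac{C_1N^{1/3}\log n}n,$$
where $C_1$ does not depend on $N$ or $n$.

**Choosing the dimension** Put $c_1=\min\{1/C_1,\sigma^{2/3}\}$ and $N=\lfloor(c_1n\gamma^2/\log n)^3\rfloor$. The assumption $\gamma\le n^{-1/3}$ ensures that $N\le\sigma^2n$.

If $N<N_0$, then $\gamma\le C\sqrt{\log n/n}$, a case already covered. Otherwise both candidates have stability at most $\gamma$, and
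$$R_n^\gamma\ge\frac{\kappa g_0}{4s}\ge\frac{cN^{1/6}}{\sqrt n\,\log n}\ge\frac{c\,\gamma}{(\log n)^{3/2}}.$$
Together with the root-$n$ lower bound, this completes the proof. ∎
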